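\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Direct Proof of Uniform Linear Convergence\\
of a Bundle-Level Method for Linear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Dang and Lan that one parameter-free bundle-level method converges linearly on both the smooth and the non-smooth formulation of a Linear Matrix Inequality (LMI). The proof consists of one matrix identity, one explicit feasible point and one summation, and it covers all the stepsizes allowed in the original theorem. We also examine the constant in the non-smooth bound. We show by an example that its printed value is too small in general, and we recover this value, in its Frobenius norm version, for the two standard stepsize policies.
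\end{abstract}

\section{Introduction}

Linear Matrix Inequalities (LMIs) are the feasibility problems of semi-definite programming, and they are widely used in control theory, see \cite{BEFB}. Dang and Lan \cite{DL} studied first-order methods for LMIs under a Slater type condition. Their main result \cite[Theorem~10]{DL} concerns the Modified ABL-APL method, which combines the projection step of Polyak \cite{Polyak} and of level methods \cite{LNN} with Nesterov's acceleration \cite{Nesterov}, following Lan \cite{Lan}. It states that this method converges linearly on both a smooth and a non-smooth formulation, without being told any Lipschitz constant.

The proof in \cite{DL} passes through five lemmas. Two growth lemmas rest on an error bound of Jourani and Ye \cite{JY}. A smoothness lemma rests on two propositions of Lan, Lu and Monteiro \cite{LLM}, and is used through the descent inequality for Lipschitz gradients. Two further lemmas, one based on a quoted three-point inequality, analyze the iteration. The closest later work known to us is that of Deng, Lan and Lin \cite[Theorems~2.1 and~2.3]{DLL}, who analyze the same iteration for general convex programs. They take smoothness and growth as hypotheses, so for LMIs these must still be supplied. For the method without acceleration we refer to \cite{DB}.

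Our proof imports none of these results. We never measure the distance to the feasible set: the iterates of a phase are compared with one explicit point, which is the same for both formulations. We never compare two gradients: one expansion of a square gives all that is needed about the smooth objective. The two formulations then differ only in an exponent, and they are summed together.

The summation is that of Lan \cite{Lan}, also used in \cite{DL,DLL}, and the estimate for the projection steps goes back to \cite{Polyak}. The explicit point is obtained by moving along a recession direction, which is a familiar idea in the study of error bounds, see \cite{Deng,DH,Zhang}. We do not claim these ingredients as new. The point is that they suffice.

One constant in \cite[Theorem~10]{DL} has to be corrected. The proof there uses $M$ as a bound on the linearization error of the non-smooth objective, while the statement assigns to $M$ the value of a Lipschitz constant. We prove the theorem with $M$ in the first sense, and we show that it is false in the second.

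The rest of the paper proceeds as follows. Section~2 fixes the problem, and Sections~3 and~4 describe the two formulations. Section~5 states and proves the theorem. Sections~6 and~7 deal only with the printed value of $M$, and the proof does not depend on them. Section~8 concludes.

\section{The problem of interest}

Let $\cS^m$ be the space of symmetric $m\times m$ matrices with the trace inner product. Given $A_1,\dots,A_n,B\in\cS^m$, we write $\cA x=\sum_i x_iA_i$ and look for $x\in\bbr^n$ such that
\[
R(x):=\cA x-B\preceq 0 .
\]
Vectors carry the Euclidean norm, $\|\cA\|:=\max_{\|x\|\le1}\|\cA x\|_F$, and $\cA^*$ is the adjoint of $\cA$. With $\lambda_1$ the largest eigenvalue, we put
\[
\lambda(x):=\max\{\lambda_1(R(x)),0\}.
\]
Our standing hypothesis is that of \cite{DL}.

\begin{assumption}\label{ass}
There are $d\in\bbr^n$ and $\sigma>0$ with $\cA d\succeq\sigma I$. We set $\mu:=\|d\|/\sigma$.
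\end{assumption}

Each formulation below minimizes a convex function $f\ge0$ whose zeros are the solutions of the LMI. For a subgradient $f'(y)\in\partial f(y)$, the linearization at $y$ is
\[
h(y,x):=f(y)+\langle f'(y),x-y\rangle .
\]

\section{A non-smooth formulation for LMI}

In this section, we consider the objective function
\begin{equation}\label{nonsmooth}
f(x)=\lambda(x).
\end{equation}
We denote by $M$ any constant such that, for all $x$, $y$ and all subgradients,
\begin{equation}\label{Mdef}
0\le f(x)-h(y,x)\le M\|x-y\| .
\end{equation}
This is the property of $M$ assumed in \cite[Section~5]{DL}. Using the spectral and the Frobenius norm, define
\[
M_2:=\Big(\sum_i\|A_i\|_2^2\Big)^{1/2}\ \le\ M_F:=\Big(\sum_i\|A_i\|_F^2\Big)^{1/2}.
\]
The functions $f$ and $h(y,\cdot)$ are $M_2$-Lipschitz and agree at $y$, so $M=2M_2$ is always valid. The factor $2$ is standard, see for example \cite{JTZ}.

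\section{A smooth formulation for LMI}

In this section, we consider the objective function
\begin{equation}\label{smooth}
f(x)=\min_{U\preceq0}\|R(x)-U\|_F^2 ,
\end{equation}
and we set $L:=2\|\cA\|^2$. The next lemma contains everything we use about it.

\begin{lemma}\label{lem}
The function \eqref{smooth} is convex and differentiable, and for all $x$ and $y$,
\begin{equation}\label{Ldef}
0\le f(x)-h(y,x)\le\|\cA\|^2\|x-y\|^2,\qquad \lambda(y)^2\le f(y).
\end{equation}
\end{lemma}

\begin{proof}
Split $R(y)=P-Q$ according to the signs of its eigenvalues, so that $P,Q\succeq0$ and $\langle P,Q\rangle=0$. With $E=\cA(x-y)$,
\[
\|R(x)-U\|_F^2=\|P\|_F^2+2\langle P,E\rangle+\Big[\,2\langle P,-U\rangle+\|E-Q-U\|_F^2\,\Big].
\]
The bracket is non-negative for every $U\preceq0$, and it equals $\|E\|_F^2$ for $U=-Q$. Hence
\[
0\le f(x)-\|P\|_F^2-\langle 2\cA^*P,x-y\rangle\le\|\cA\|^2\|x-y\|^2 .
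\]
It follows that $f(y)=\|P\|_F^2\ge\lambda(y)^2$, that $\nabla f(y)=2\cA^*P$, and that \eqref{Ldef} holds. Since $f$ lies above all its tangents, it is convex.
\end{proof}

\section{Uniform linear convergence for smooth and non-smooth formulations}

\subsection{The Modified ABL-APL algorithm}

We recall the algorithm of \cite{DL}, writing $y_t$ and $u_t$ for the points called $x_t^l$ and $x_t^u$ there.

\medskip
\noindent{\bf The gap reduction procedure:}

{\bf Input:} $p\in\bbr^n$. Set $x_0=u_0=p$, and for $t=1,2,\dots$ do the following.
\begin{itemize}
\item[1)] Set $y_t=(1-\alpha_t)u_{t-1}+\alpha_tx_{t-1}$.
\item[2)] Let $x_t$ be the projection of $x_{t-1}$ onto $\{x: h(y_t,x)\le0\}$.
\item[3)] Set $\tilde u_t=(1-\alpha_t)u_{t-1}+\alpha_tx_t$, and pick any $u_t$ with
\[
f(u_t)\le\min\{f(u_{t-1}),f(\tilde u_t)\}.
\]
\item[4)] If $f(u_t)\le f(p)/2$, stop and return $u_t$.
\end{itemize}

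The {\it Modified ABL-APL method} starts from $p_0$ and applies this procedure to its current point until the objective value is at most $\epsilon$. Each call is a {\it phase}, and each pass through Steps 1--4 is an {\it iteration}.

The stepsizes satisfy $\alpha_1=1$ and $\alpha_t\in(0,1)$ for $t\ge2$. With $\Gamma_t:=\prod_{\tau=2}^t(1-\alpha_\tau)$, the condition imposed in \cite{DL} is that, for all $t\ge1$,
\begin{equation}\label{steps}
\frac{\alpha_t^2}{\Gamma_t}\le C_1,\qquad
\Gamma_t\le\frac{C_2}{t^2},\qquad
\Gamma_t\Big[\sum_{\tau=1}^t\Big(\frac{\alpha_\tau}{\Gamma_\tau}\Big)^2\Big]^{1/2}\le\frac{C_3}{\sqrt t}.
\end{equation}

\begin{theorem}[Dang and Lan]\label{main}
Let Assumption~\ref{ass} and \eqref{steps} hold, and let $0<\epsilon<f(p_0)$.

1) On the smooth formulation \eqref{smooth}, the number of iterations is at most
\[
\Big\lceil\sqrt{LC_1C_2\mu^2}\,\Big\rceil\,\Big\lceil\log_2\frac{f(p_0)}{\epsilon}\Big\rceil .
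\]

2) On the non-smooth formulation \eqref{nonsmooth}, for any $M$ satisfying \eqref{Mdef}, the number of iterations is at most
\[
\big\lceil4M^2C_3^2\mu^2\big\rceil\,\Big\lceil\log_2\frac{f(p_0)}{\epsilon}\Big\rceil .
\]
\end{theorem}

These are exactly the bounds that the argument of \cite{DL} establishes. The statement printed there differs in three places. It has $\mu$ for $\mu^2$ under the square root, although its proof has $\mu^2$. It does not round up the number of phases, so its bound falls below one as $\epsilon\uparrow f(p_0)$. Finally, it takes $M=M_2$ or $M=M_F$, and neither value satisfies \eqref{Mdef} in general. We return to this last point in Sections~6 and~7.

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(k,K)=(2,\|\cA\|)$ in Part~1 and $(k,K)=(1,M)$ in Part~2. By \eqref{Ldef} and \eqref{Mdef}, in both parts
\begin{equation}\label{both}
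0\le f(x)-h(y,x)\le(K\|x-y\|)^k,\qquad \lambda(y)^k\le f(y).
\end{equation}
Fix a phase with input $p$, and write $\lambda=\lambda(p)$, $h_t=h(y_t,\cdot)$ and $r_t=\|x_t-x_{t-1}\|$.

The point $z=p-\lambda d/\sigma$ satisfies $R(z)\preceq\lambda I-\lambda I=0$. Therefore $h_t(z)\le f(z)=0$, and the set in Step~2 is nonempty. The projection has the form $x_t=x_{t-1}-\eta_tf'(y_t)$, where either $\eta_t=0$, or $\eta_t>0$ and $h_t(x_t)=0$. Expanding the square, we get
\begin{equation}\label{square}
\|x_{t-1}-z\|^2-\|x_t-z\|^2=r_t^2-2\eta_th_t(z),
\end{equation}
and so $\sum_t r_t^2\le\|p-z\|^2=\mu^2\lambda^2$.

Next, $\|\tilde u_t-y_t\|=\alpha_tr_t$, and the affine function $h_t$ is at most $f(u_{t-1})$ at $u_{t-1}$ and at most $0$ at $x_t$. By Step~3 and \eqref{both},
\begin{equation}\label{rec}
f(u_t)\le h_t(\tilde u_t)+(K\alpha_tr_t)^k\le(1-\alpha_t)f(u_{t-1})+(K\alpha_tr_t)^k .
\end{equation}
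Since $\alpha_1=1$, after $T$ iterations we have
\[
f(u_T)\le\Gamma_T\sum_{t=1}^T\frac{(K\alpha_tr_t)^k}{\Gamma_t}.
\]
We apply \eqref{steps}, term by term if $k=2$ and through the Cauchy--Schwarz inequality if $k=1$. As $\lambda^k\le f(p)$, this gives
\[
f(u_T)\le\frac{LC_1C_2\mu^2}{2T^2}\,f(p)\quad(k=2),\qquad
f(u_T)\le\frac{MC_3\mu}{\sqrt T}\,f(p)\quad(k=1).
\]
Thus Step~4 ends the phase no later than $T=\lceil\sqrt{LC_1C_2\mu^2}\rceil$ or $T=\lceil4M^2C_3^2\mu^2\rceil$, respectively. Each phase at least halves $f$, so there are at most $\lceil\log_2(f(p_0)/\epsilon)\rceil$ phases.
\end{proof}

\section{A special case}

In this section, we consider the non-smooth formulation with stepsizes $\alpha_t\ge1/t$. Both policies proposed in \cite{DL} are of this kind. This is clear for $\alpha_t=2/(t+1)$. For the policy $\alpha_t^2=(1-\alpha_t)\alpha_{t-1}^2$, the numbers $\beta_t=1/\alpha_t$ satisfy $(\beta_t-1)^2\le\beta_t(\beta_t-1)=\beta_{t-1}^2$, so $\beta_t\le t$.

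The phase lengths claimed in \cite{DL} for these two policies are $\frac{16}3M^2\mu^2$ and $\frac{64}3M^2\mu^2$, rounded up. Since $\|\cA\|\le M_F$, the next proposition gives both claims with $M=M_F$. We move twice as far along $d$ and use the resulting margin, in the spirit of Novikoff's analysis of the perceptron \cite{Novikoff}.

The function \eqref{nonsmooth} can be written as
\[
f(y)=\max\{\langle W,R(y)\rangle:\ W\succeq0,\ \tr W\le1\}.
\]
Its subgradients at $y$ are exactly the vectors $\cA^*W$ with $W$ a maximizer \cite[Corollary~23.5.3 and Theorem~23.9]{Rock}. For such a subgradient, $h(y,x)=\langle W,R(x)\rangle$.

\begin{proposition}\label{special}
Let Assumption~\ref{ass} hold and let $1/t\le\alpha_t\le1$ for all $t$. On the non-smooth formulation, every phase has at most $\lceil5\|\cA\|^2\mu^2\rceil$ iterations.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof, with $\eta_t=0$ whenever $x_t=x_{t-1}$. Write $f'(y_t)=g=\cA^*W$. If $W\ne0$, then $W/\tr W$ is also a maximizer and defines the same half-space. So we may assume that $\tr W=1$ whenever $\eta_t>0$.

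Identity \eqref{square} holds for every $z$, and we now take $z=p-2\lambda d/\sigma$. Then $R(z)\preceq-\lambda I$, so $\eta_th_t(z)\le-\lambda\eta_t$. Summing \eqref{square} gives $\sum_t\eta_t\le2\mu^2\lambda$.

Let $W'$ be a maximizer at $\tilde u_t$, and put $g'=\cA^*W'$. Since $\langle W'-W,R(y_t)\rangle\le0$,
\[
f(\tilde u_t)-h_t(\tilde u_t)\le\langle g'-g,\tilde u_t-y_t\rangle
=\alpha_t\eta_t\langle g-g',g\rangle\le\alpha_t\eta_t\|g-g'/2\|^2 .
\]
Here $\|g-g'/2\|^2\le\gamma:=\frac54\|\cA\|^2$, because $\|W\|_F,\|W'\|_F\le1$ and $\langle W,W'\rangle\ge0$. As in \eqref{rec}, we obtain
\[
\frac{f(u_t)-f(u_{t-1})}{\alpha_t}\le\gamma\eta_t-f(u_{t-1}).
\]
The numerator is non-positive and $1/\alpha_t\le t$, so $tf(u_t)-(t-1)f(u_{t-1})\le\gamma\eta_t$. Summing gives $Tf(u_T)\le\frac52\|\cA\|^2\mu^2f(p)$, which proves the claim.
\end{proof}

\section{A counterexample}

In this section, we show that for general stepsizes $M$ cannot be replaced by $M_F$ in Theorem~\ref{main}, and hence not by $M_2$ either. The example uses the freedom in the choice of the subgradients and of the points $u_t$ in Step~3.

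\begin{proposition}
There are an LMI satisfying Assumption~\ref{ass}, stepsizes satisfying \eqref{steps}, and a run on the non-smooth formulation with $\epsilon=f(p_0)/2$ that takes more than $\lceil4M_F^2C_3^2\mu^2\rceil$ iterations.
\end{proposition}

\begin{proof}
Let $b$ be large, $N=\lfloor2.7b^2\rfloor$ and $q=0.51$. All asymptotic estimates are for $b\to\infty$ and are uniform in $t$.

\medskip\noindent{\bf The instance.}
The variable is $x=(\xi_1,\xi_2,\xi_3,\Xi)\in\bbr^9$, where $\Xi\in\cS^4$ is block diagonal with two $2\times2$ blocks and is written in an orthonormal basis. Let $B=0$ and
\[
\cA x=\xi_1I+\diag\left(
\begin{pmatrix}b\xi_2&\sqrt b\,\xi_3\\ \sqrt b\,\xi_3&0\end{pmatrix},
\begin{pmatrix}-b\xi_2&\sqrt b\,\xi_3\\ \sqrt b\,\xi_3&0\end{pmatrix}\right)+\frac{\Xi}{b}.
\]
Take $p_0=d=(1,0,0,0)$ and $\sigma=1$. Then $\mu=f(p_0)=1$, $M_F^2=2b^2+O(b)$, and $h(y,x)=\langle f'(y),x\rangle$. (To have $m=n$ as in \cite{DL}, append five $1\times1$ blocks repeating the $(2,2)$ entry. This changes neither $f$ nor $\mu$, and adds $O(1)$ to $M_F^2$.)

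\medskip\noindent{\bf The stepsizes.}
Let $\alpha_t=1/t$ for $t\le N$, $\alpha_t=1/(t+2N)$ for $N<t\le4N$, and $\alpha_t=2/(t+1)$ afterwards. For $t\ge4N$, $\Gamma_t$ is a constant multiple of $1/(t(t+1))$, so finite $C_1$ and $C_2$ exist. Put $a_t=\alpha_t/\Gamma_t$ and $\theta_t=\Gamma_t^2\sum_{\tau\le t}a_\tau^2$, and note that $\sum_{\tau\le t}a_\tau=1/\Gamma_t$. For $t\le4N$ we have $a_t\in\{1,\frac13\}$, so $a_t^2=(4a_t-1)/3$ and $\theta_t=(4\Gamma_t-t\Gamma_t^2)/3\le4/(3t)$. For $t>4N$, induction gives
\[
\theta_t=(1-\alpha_t)^2\theta_{t-1}+\alpha_t^2\le\frac{4(t+2)}{3(t+1)^2}\le\frac4{3t}.
\]
So we may take $C_3^2=4/3$, and $\lceil4M_F^2C_3^2\mu^2\rceil=(\frac{32}3+o(1))b^2<4N$. It remains to construct a run with $4N$ iterations.

\medskip\noindent{\bf Iteration 1.}
Since $\cA p_0=I$, we may use the maximizer $W$ whose two blocks have diagonal entries $1/4$ and off-diagonal entries $-5/(4\sqrt b)$. It gives $g=(1,0,-5,W/b)$ and $x_1=p_0-g/\|g\|^2$. The first coordinate of $x_1$ and $\|x_1\|^2$ both equal $c:=1-\|g\|^{-2}=\frac{25}{26}+o(1)$. Also $f(x_1)\to\infty$, so Step~3 allows any $u_1$ with $f(u_1)=1$.

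\medskip\noindent{\bf Iterations $2,\dots,N$.}
We show by induction on $t\le N$ that Step~3 allows any $u_t$ with $f(u_t)=1$, and that for some $0\le s\le0.52(t-1)/b^2$ the point $x_t$ satisfies
\begin{equation}\label{inv}
\xi_1=c-s,\quad \|x_t\|^2=c-qs,\quad |\xi_2|\le1/b,\quad \|\Xi\|_F\le(1+s)/b .
\end{equation}
This holds for $t=1$. Suppose that it holds for some $t<N$. Then $s\le1.404<2c-q$, so
\[
\xi_3^2=c(1-c)+s(2c-q-s)-O(b^{-2})>1/36 .
\]
Let $v_+=(\cos\phi_+,\sin\phi_+,0,0)^T$, $v_-=(0,0,\cos\phi_-,\sin\phi_-)^T$ and
\[
g_\pm=\cA^*(v_\pm v_\pm^T)=\big(1,\ \pm b\cos^2\phi_\pm,\ \sqrt b\sin2\phi_\pm,\ v_\pm v_\pm^T/b\big).
\]
We have $\langle g_\pm,x_t\rangle=\sqrt b\,\xi_3\sin2\phi_\pm+O(1)$. By continuity there are angles $\phi_\pm=O(b^{-1/2})$ with $\langle g_\pm,x_t\rangle=q$, and for them $g_\pm=(0,\pm b,0,0)+O(1)$.

Let $\Pi$ be the orthogonal projector onto $\{v_+,v_-\}^\perp$, let $\alpha=\alpha_{t+1}$, and let $\Lambda>0$. As $\cA$ is onto the block diagonal matrices, we can choose $u_t$ with
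\[
(1-\alpha)\cA u_t+\alpha\cA x_t=\kappa I-\Lambda\Pi ,
\]
where $\kappa$ is determined by $f(u_t)=1$. The compression of $\cA x_t$ to the span of $v_+,v_-$ is $qI$, so $\kappa\to1-\alpha+\alpha q>0$ as $\Lambda\to\infty$.

The displayed matrix is $\cA y_{t+1}$, so for large $\Lambda$ both $g_+$ and $g_-$ are subgradients at $y_{t+1}$. Use $g=g_+$ if $\xi_2\ge0$ and $g=g_-$ otherwise, and call the other one $g'$. Then $x_{t+1}=x_t-\eta g$ with $\eta=q/\|g\|^2\le0.52/b^2$, and $x_{t+1}$ satisfies \eqref{inv} with $s+\eta$ in place of $s$. Moreover,
\[
f(\tilde u_{t+1})\ge\langle g',y_{t+1}-\alpha\eta g\rangle=\kappa+\alpha(q+o(1)).
\]
Since $2q>1$, this exceeds $1$ for large $\Lambda$, which completes the induction.

\medskip\noindent{\bf Iterations $N+1,\dots,4N$.}
For $N\le t\le4N$ take $u_t=F_td$, where $F_t=3N/(t+2N)$, so that $f(u_t)=F_t$ and $F_N=1$. Each $x_t$ lies on the boundary of the last half-space that moved it, and this half-space contains the feasible set. Hence $\lambda_1(\cA x_t)\ge0$. For $t>N$ we have $\cA\tilde u_t=F_tI+\alpha_t\cA x_t$, so $f(\tilde u_t)\ge F_t$ and Step~3 allows our choice. The value $F_t$ first reaches $1/2$ at $t=4N$.
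\end{proof}

\section{Conclusions}

We have derived the uniform linear convergence of the Modified ABL-APL method from one matrix identity, the feasible point $p-\lambda(p)d/\sigma$, and one summation common to both formulations. No external result on error bounds or on distance functions is needed. For general stepsizes, the constant $M$ in the non-smooth bound should be read as a bound on the linearization error, since the Lipschitz constant printed in \cite{DL} is too small. For the two standard policies, a comparison point twice as far away restores the printed bounds with $M=M_F$.

\end{document}
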